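\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{Def}{Definition}[section]
\newtheorem{ASSUM}{Assumption}[section]
\newtheorem{Lma}{Lemma}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\sa}{\mathsf a}
\newcommand{\cc}{\mathsf c}
\newcommand{\sm}{\mathsf m}
\newcommand{\pp}{\mathsf p}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Consistency of the Hessian eigenmap]
{Consistency of the Hessian eigenmap from random samples in an explicit range of bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
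The Hessian eigenmap embeds a point cloud by the lowest eigenvectors of a quadratic form built from local quadratic fits. The fits are known to converge on a fixed smooth function, but this does not control the eigenvectors. We prove that the eigenvectors converge, with no regularization and without discarding any sample point. The $n$ points are drawn independently, without noise, from a positive Lipschitz density on a compact connected smooth manifold of dimension $d\ge2$, with or without boundary. The fit at each point uses the other points within distance $\varepsilon$, and $k=n\varepsilon^d$ satisfies $n^{1/(2d-\kappa)}\le k\ll n^{1/(d+1)}$ for some $\kappa>0$. With probability tending to one, the lowest eigenvectors lie within $O(k\varepsilon)$ of the kernel of the Hessian, and all other eigenvalues are at least of order $k^{-2}$. In particular, the coordinates of an isometrically embedded smooth Euclidean domain are recovered up to an affine map.
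\end{abstract}

\maketitle

\section{Introduction}

Suppose that a data manifold $M$ is isometric to a connected domain in $\R^d$. Donoho and Grimes \cite{DG03} observed that the energy $\mathscr H(f)=\int_M|Hess(f)|^2$ then vanishes exactly on the affine functions of the isometric coordinates. Their algorithm, the Hessian eigenmap or Hessian locally linear embedding (HLLE), replaces the Hessian by a local quadratic fit and the integral by a sum over the data. It returns the lowest eigenvectors of the resulting form. Their theorem concerns $\mathscr H$. Does the algorithm, run on a random sample, recover the coordinates?

Existing results stop short of this question. Ting and Jordan \cite{TJ18} compute the small-bandwidth limit of a continuum version of HLLE on smooth functions, and leave sampling aside. Ye and Zhi \cite{YZ15} give conditions under which the discrete null space is correct, together with a modification of the neighborhoods that enforces them. Necessary conditions for success appear in \cite{GZKR08}. Closest to the present work, Chen and Wu \cite{CW23} prove that the quadratic fit converges to the Hessian of a fixed function, allowing curvature, boundary and nonuniform sampling; see \cite{TAS26} for related estimates. They point out that no spectral convergence result is available, and conjecture that the output is governed by the operator
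$$\mathcal L=\Delta^2+Ric\cdot\nabla^2+\tfrac12\nabla S\cdot\nabla$$
associated with $\mathscr H$.

Our main result, Theorem \ref{main}, answers the question for $d\ge2$, for $\varepsilon$-neighborhoods that exclude their center, and for $\varepsilon$ in an explicit polynomial range. It holds on curved manifolds too, and there it proves the part of the conjecture that concerns $\ker\mathcal L$. The sample is used as it is drawn, including points that nearly coincide. We do not identify the limits of the nonzero eigenvalues.

The theorem needs a lower bound on the discrete energy of \emph{every} vector, and Taylor expansion gives none. For a graph Laplacian such a bound comes from the positivity of the weights. The weights of a quadratic fit change sign, and least squares discretizations on random points are observed to be unstable \cite{JLYH23}. Nor can we compare with the continuum fit at fixed $\varepsilon$. That is a compact operator, and in $\R^d$ it annihilates plane waves whose frequencies are zeros of a Bessel function. Stability must therefore come from the discreteness of the sample. We are led to the small singular values of a random matrix with $d(d+1)/2$ rows per column, whose rows and columns depend on the same points.

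Section 2 defines the algorithm and a local model for it. Section 3 states the results and outlines the proof, and Section 4 discusses their scope. The proofs are in the Appendix.

Throughout, $C$ and $c$ are positive constants independent of $n$, $k$ and $\varepsilon$. We write $A\lesssim B$ or $A=\widetilde O(B)$ when $|A|\le C(\log k)^CB$.

\section{The Hessian eigenmap via quadratic fitting}

\subsection{Manifold case}
Let $x_1,\dots,x_n\in M\subset\R^p$, and put
$$N_i=\{j\ne i:\ |x_j-x_i|\le\varepsilon\}.$$
Leaving out the center is the usual convention for HLLE \cite{LC21}. Project the vectors $x_j-x_i$, $j\in N_i$, onto their $d$ leading principal directions. For $f\in\R^n$, fit a polynomial of degree two in these coordinates to $(f_j)_{j\in N_i}$ by least squares, and let ${\bf Hess}_if$ be its Hessian. This is the estimator of \cite{CW23} at $x_i$, computed from the other points.

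\begin{Def}
Put $\|f\|_n^2=\frac1n\sum_if_i^2$ and
$$\mathscr H_n(f)=\frac1n\sum_{i=1}^n|{\bf Hess}_if|^2 .$$
Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\mathscr H_n$ with respect to $\|\cdot\|_n$, with orthonormal eigenvectors $f^{(1)}={\bf 1},f^{(2)},\dots$. The Hessian eigenmap sends $x_i$ to $(f^{(2)}_i,\dots,f^{(d+1)}_i)$.
\end{Def}

In \cite{DG03} the principal components are centered at the local mean, and the monomials are orthonormalized. Then $|{\bf Hess}_if|^2$ is replaced by the squared distance, in $\ell^2(N_i)$, from the quadratic fit to the affine functions. We divide this by $n\varepsilon^{d+4}$ and call the result the \emph{orthonormalized version}.

\subsection{Euclidean case}
After magnification by $1/\varepsilon$, a piece of the sample resembles a Poisson process $X$ of intensity $k$ on the half-space $\HH=\{x\in\R^d:x^1>0\}$. Fix $o\in\overline\HH$ and let $\Omega_R=\HH\cap B(o,R)$. Let $B(z)$ be the closed unit ball about $z$, and $B=B(0)$. We identify a function $\mu$ on $X$ with the measure $\sum_j\mu_j\delta_{x_j}$, and write $\|\mu\|_{q,R}$ for its $\ell^q$ norm on $X\cap\Omega_R$.

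Let $\pp(v)$ be the vector of monomials of degree at most two. Let $\Pi$ select the $m=d(d+1)/2$ quadratic coordinates.

\begin{Def}
A family of sets $N_i\subset X\setminus\{x_i\}$ and linear maps $A_i$ is \emph{admissible} if the following holds. The set $N_i$ contains all other points within distance $1-k^{-2}$ of $x_i$, and none beyond distance $1+k^{-2}$. Moreover
$$\big|A_i\mu-\Pi\widehat G_i^{-1}\sm_i\big|\le k^{-1}\sum_{j\in N_i}|\mu_j|,$$
where $\widehat G_i=\frac1k\sum_{j\in N_i}(\pp\pp^T)(x_j-x_i)$ and $\sm_i=\sum_{j\in N_i}\pp(x_j-x_i)\mu_j$.
\end{Def}

Thus $A_i\mu$ is essentially $k$ times the quadratic part of the fit. The tolerances will absorb the curvature and the error in the tangent space.

\section{Convergence of the Hessian eigenmap with rates}

\begin{ASSUM}\label{A1}
$M\subset\R^p$ is a compact connected smooth submanifold of dimension $d\ge2$. Its boundary is smooth or empty.
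\end{ASSUM}

\begin{ASSUM}
The points $x_i$ are i.i.d.\ with a Lipschitz, strictly positive density on $M$.
\end{ASSUM}

\begin{ASSUM}\label{A3}
The number $k=n\varepsilon^d$ satisfies $n\le k^{2d-\kappa}$ for a fixed $\kappa>0$, and $k\varepsilon=(k^{d+1}/n)^{1/d}\to0$.
\end{ASSUM}

For surfaces this allows $k=n^\beta$ with any $\beta\in(1/4,1/3)$. Let
$$\cN=\{\phi\in H^2(M):Hess(\phi)=0\},\qquad \mathfrak n=\dim\cN .$$
The elements of $\cN$ are smooth and $1\le\mathfrak n\le d+1$. We identify them with their values on the sample.

\begin{Thm}[Consistency theorem]\label{main}
Suppose Assumptions \ref{A1}--\ref{A3} hold. For large $n$, the following statements hold with probability at least $1-Ck^{-\kappa/2}$.

{\rm(i)} For every $f\in\R^n$ there is $\phi\in\cN$ with
$$\|f-\phi\|_n\le Ck\,\mathscr H_n(f)^{1/2}+Ck\varepsilon\|f\|_n .$$

{\rm(ii)} $\lambda_{\mathfrak n}\le C\varepsilon^2$ and $\lambda_{\mathfrak n+1}\ge ck^{-2}$.

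{\rm(iii)} For every unit vector $f$ in the span of $f^{(1)},\dots,f^{(\mathfrak n)}$ there is $\phi\in\cN$ with $\|f-\phi\|_n\le Ck\varepsilon$.

When $d=2$, the bounds in {\rm(i)} and {\rm(iii)} also hold for $\max_i|f_i-\phi(x_i)|$. All statements hold for the orthonormalized version as well.
\end{Thm}

The two spaces compared in (iii) have the same dimension, so each is close to the other. This gives the statement that motivated the algorithm.

\begin{Cor}
Suppose in addition that $M$ is the isometric image of a domain in $\R^d$, not necessarily convex, and let $\theta_i$ be the preimage of $x_i$. With the same probability there is an affine map $T$ such that
$$\frac1n\sum_i\big|T(f^{(2)}_i,\dots,f_i^{(d+1)})-\theta_i\big|^2\le C(k\varepsilon)^2 .$$
\end{Cor}

Theorem \ref{main} is obtained by patching together the following local inequality.

\begin{Thm}[Local stability]\label{local}
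Let $d\ge2$ and $\kappa>0$. There is $R_*$ with the following property. For every $\vartheta>0$ and all large $k$, uniformly in $o$, with probability at least $1-k^{1-2d+\kappa/2}$, every admissible family and every $\mu$ satisfy
$$\min_{\ell\ {\rm affine}}\|\mu-\ell\|_{1,5}\le\vartheta\big(\|\mu\|_{1,R_*}+\sqrt k\,\|A\mu\|_{2,R_*}\big).$$
\end{Thm}

We outline the proof, which is given in Appendix \ref{proof}. As in the theory of matrices with independent entries \cite{LPRT05,RV09}, concentrated and spread vectors are treated separately.

Step 1 excludes concentrated vectors. Each atom of $\mu$ makes the fit jump when the center crosses a unit sphere. If the fit is small at the sample points, the jumps must cancel outside a set of small volume, and this is impossible for randomly placed atoms. Here we use Maurey's empirical method \cite{P81}, as in \cite{RV08}. Points so close that no neighborhood separates them are detected by their own rows.

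Step 2 treats spread vectors. Since $m\ge3$, the rows satisfy many linear relations. These relations force $\mu(y)$ to agree with the fitted polynomial of $B(z)$ for many centers $z$ with $|z-y|=1$. A ghost sample in the manner of \cite{VC71} makes this true for all $\mu$ at once. Step 3 passes to a limit and shows that a function with this property is affine.

\section{Discussion of relevant topics}

Each restriction enters at a definite place. The condition $d\ge2$ provides the surplus of rows. The upper bound on $k$ makes the bias $\varepsilon^2$ smaller than the gap $k^{-2}$, and permits the comparison with a half-space. The lower bound on $k$ limits the configurations of nearly coincident points to the list in Lemma \ref{twins}. These configurations are also where the exclusion of the center is used. Two nearly coincident points give nearly equal columns, except in their own two rows, each of which omits one of the two points.

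We do not claim that the range of $k$ or the gap $k^{-2}$ is optimal. The proof does not cover nearest-neighbor neighborhoods, whose radii depend on the sample, or noisy data. It also does not decide whether $\lambda_{\mathfrak n+1}$ stays bounded away from zero.

\section{Conclusion}

In the range of bandwidths considered, the quadratic fits on an i.i.d.\ sample determine a function stably up to the kernel of the Hessian. The Hessian eigenmap therefore recovers that kernel in the presence of curvature, boundary and nonuniform sampling.

\appendix

\section{A summary of the tools}

We freely use the inequalities of Bernstein, Hoeffding and Vapnik--Chervonenkis, and Mecke's formula. We also use the following facts.

\smallskip
(T1) If $Y$ is Poisson or a sum of independent indicators, then $\frac12\E Y-t\le Y\le2\E Y+t$ with probability at least $1-2e^{-ct}$.

(T2) \cite{W00} Let $F$ be a function of a Poisson process of intensity $k$ on a fixed bounded set, and let $D_xF$ be its change when $x$ is added. Then ${\rm Var}F\le k\int\E(D_xF)^2dx$. If $|D_xF|\le a$, then $\mathbb P(F\ge\E F+at)\le e^{-ct^2/k}$ for $0\le t\le k$.

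(T3) \cite{Tr12} Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $a$, with $\|\E Y\|\le a$. Then $\mathbb P(\|Y\|\ge at)\le D2^{-t}$ for $t\ge6$.

(T4) Tur\'an's first main theorem \cite{Tu84}: if $|z_1|=\dots=|z_L|=1$, then $\max_{N<l\le N+L}|\sum_jb_jz_j^l|\ge c(N,L)|\sum_jb_j|$.

(T5) If $\pi$ is a polynomial of bounded degree and $\max_{S^{d-1}}|\pi|=1$, then $\{\theta\in S^{d-1}:|\pi(\theta)|\le t\}$ has measure at most $Ct^c$. This is the Remez inequality \cite{BG73} in stereographic coordinates.

\smallskip
A smooth density on $S^{d-1}$ has Fourier transform $O(|\xi|^{-(d-1)/2})$, and a polynomial times $1_B$ has Fourier transform $O(|\xi|^{-(d+1)/2})$. The shells $\Sigma(x,t)=\{z:||z-x|-1|\le t\}$ satisfy
\begin{equation}\label{overlap}
|\Sigma(0,t)\cap\Sigma(x,t)|\le Ct^2\Big[(t+|x|)^{-1}+\big(t+\big||x|-2\big|\big)^{-1/2}\Big].
\end{equation}
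We write $\phi\star\mu(y)=\int\phi(x-y)\,d\mu(x)$.

\section{Technical lemmas}

We work in the Euclidean model. All points and measures are taken in $\Omega_R$ for some fixed $R$, and $k$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is smaller than every power of $1/k$. Some proofs use auxiliary randomness, but their conclusions concern $X$ only.

\subsection{Counting points}
An \emph{$r$-cluster} is a component of the graph joining points of $X$ at distance at most $r$. Let $h$ be a power of $2$ with $c_0/2<hk^{1/d}\le c_0$, where $c_0$ is a small constant. Note that $kh\ge c\sqrt k$. Let $I$ be the set of points $x_i$ for which $\Sigma(x_i,2k^{-2})$ meets $X$.

\begin{Lma}\label{count}
The following hold w.o.p.

{\rm(i)} If $E\subset\Omega_R$ is cut out by a bounded number of balls and cubes, and $\pi$ is a monomial of degree at most $4$, then
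$$\Big|\sum_{x\in X\cap E}\pi(x)-k\int_E\pi\Big|\le C\big(\sqrt{k|E|}\log k+\log^2k\big).$$

{\rm(ii)} $|I|\lesssim1$. For $r\le h$, the number of points with another point within distance $r$ is $\lesssim1+k^2r^d$.

{\rm(iii)} Every $h$-cluster has at most $\log^2k$ points.

Also, for fixed $b>0$, the $hk^{-b}$-clusters have bounded size with probability $1-O(k^{-2d})$.
\end{Lma}

\begin{proof}
For (i), bracket $E$ between members of a family of polynomial size and apply Bernstein's inequality. For (ii), suppose the expected number of pairs of a given kind is $\Lambda$. Then $j$ disjoint such pairs exist with probability at most $\Lambda^j/j!$. A maximal disjoint family meets every such pair, and by (i) each point lies in $\lesssim1$ pairs. Finally, counting spanning trees bounds the expected number of $r$-connected sets of $j$ points by $Ck(Ckr^d)^{j-1}$. This gives the last two claims.
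\end{proof}

Let $G(z)=\int_{B(z)\cap\HH}(\pp\pp^T)(y-z)\,dy$. This matrix is Lipschitz in $z$ and uniformly positive definite. Put $\Delta_i=\widehat G_i-G(x_i)$. By (i),
\begin{equation}\label{gram}
|\Delta_i|\lesssim k^{-1/2},\qquad |\Delta_i-\Delta_{i'}|\lesssim\sqrt{h/k}\quad\text{if }|x_i-x_{i'}|\lesssim h .
\end{equation}

Take a grid of cubes of volume $k^{-1}\log^6k$ that tiles $\HH$, together with its translates by half a side in any set of coordinates. The cubes of these $2^d$ grids that lie in $\HH$ are called \emph{cells}.

Fix a small $\alpha>0$, depending on $d$ and $\kappa$. Put $\delta=k^{20\alpha-1}$, and let $r_0$ be the least power of $2$ above $k^{4\alpha-1}$. A \emph{twin} is a $\delta$-cluster with more than one point. Two twins are \emph{linked} if they contain points whose distance is within $10\delta$ of $1$. Let $Y$ be the set of points with another point within distance $r_0$, so that $|Y|\lesssim k^{8\alpha}$. A sample point is \emph{special} if it lies in a twin or in $\Sigma(y,4r_0)$ for some $y\in Y$.

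\begin{Lma}\label{twins}
The following hold with probability $1-O(k^{1-2d+C\alpha})$.

{\rm(i)} Each component of the link graph is one twin of at most four points, or two twins of sizes $(2,2)$ or $(2,3)$, or a path of three twins of size $2$.

{\rm(ii)} If $x_i,x_{i'}$ lie in one twin and $\{y,y'\}$ is another twin, then we cannot have both $N_i\cap\{y,y'\}=\{y\}$ and $N_{i'}\cap\{y,y'\}=\{y'\}$.

{\rm(iii)} Each cell contains at most $C\log^4k$ special points.
\end{Lma}

\begin{proof}
(i) In an expected count, the first point contributes $Ck$. Each link contributes $Ck\delta$, and each further point of a twin contributes $Ck\delta^d$. A component with $\sum(|\cK|-1)\ge4$, the sum being over its twins, therefore occurs with probability $O(k^{1-4(d-1)+C\alpha})$. A triangle of twins occurs with probability at most $Ck^3\delta^3(k\delta^d)^3$. Both bounds suffice for $d\ge2$.

(ii) The identity
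$$|x_i-y|^2+|x_{i'}-y'|^2-|x_i-y'|^2-|x_{i'}-y|^2=-2(x_i-x_{i'})\cdot(y-y')$$
would force all four distances to be $1+O(\delta^2)$. The expected number of such quadruples is at most $Ck\cdot k\delta^2(k\delta^{d+1})^2=O(k^{-2d+C\alpha})$.

(iii) Consider the pairs at distance at most $\delta$ for which one point lies in the cell, or has its shell of width $4r_0$ meeting the cell. Their expected number is $\lesssim kh\cdot k\delta^d=o(1)$. So w.o.p.\ at most $\log^2k$ twins are involved. Each shell meets the cell in volume at most $1/k$, and hence in at most $C\log^2k$ points.
\end{proof}

\subsection{A norm adapted to the sample}
A \emph{scale} is a power of two $r\in[1/k,h]$. Define
$$\|\mu\|_*^2=\frac1k\sum_j\mu_j^2+\sum_{\text{scales }r}\ \sum_{r\text{-clusters }\cC}r\,\mu(\cC)^2 .$$
This expression is additive over $h$-clusters, and $\|\mu\|_*\le C\sqrt h\|\mu\|_1$. Let $\|\mu\|_{*,R}$ be the norm of the restriction of $\mu$ to the $h$-clusters that meet $\Omega_R$.

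Let $\delta_j$ be the largest scale at which $\{x_j\}$ is a cluster, or $1/k$ if there is none. By Lemma \ref{count}(ii), $\lesssim1+k(r/h)^2$ points have $\delta_j\le r$. Hence, for $T\subset X$,
\begin{equation}\label{UI}
\sum_{j\in T}\frac1{\delta_j}\lesssim k+\frac{\sqrt{k|T|}}h,\qquad
\sum_{j\in T}|\mu_j|\lesssim\sqrt{\frac kh}\Big[\Big(\frac{|T|}k\Big)^{1/4}+h^{1/2}\Big]\|\mu\|_* .
\end{equation}
The second bound follows from the first, because $\sum\delta_j\mu_j^2\le\|\mu\|_*^2$.

Let $\mu^r$ be obtained by moving the mass of each $r$-cluster to one of its points.

\begin{Lma}\label{upper}
We have $\int|\hat\mu|^2(h^{-1}+|\xi|)^{-d-1}d\xi\lesssim\|\mu\|_*^2$.

Next, let $\phi$ be a deterministic kernel supported in $\frac12\le|x|\le3$. Let $u(x)$ be either $||x|-1|$ or $||x|-2|$. Suppose that $|\hat\phi|^2\le\sigma^2(h^{-1}+|\xi|)^{-d-1}$ and
$$|\phi(x)|\le\frac{\sigma}{1+u(x)/h},\qquad|\phi(x)-\phi(x')|\le\frac\sigma{1+u(x)/|x-x'|}.$$
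Then for each fixed $|v|\le h$, w.o.p., all $\mu$ satisfy $\sum_i|\phi\star\mu(x_i+v)|^2\lesssim\sigma^2k\|\mu\|_*^2$.
\end{Lma}

\begin{proof}
Write $\mu=\mu^h+\sum_r(\mu^{r/2}-\mu^r)$, where $\mu^{r/2}$ means $\mu$ at the lowest scale. The $r$th term is a sum of dipoles of length $\lesssim r$, based at distinct sample points, whose weights $b$ satisfy $r\sum b^2\le2\|\mu\|_*^2$.

The integral in the lemma is comparable to $h\iint e^{-|x-y|/h}d\mu\,d\mu$. In this form, two dipoles of the $r$th term based at $x$ and $y$ have inner product $\widetilde O(r)$. The inner product decays exponentially in $|x-y|/h$ beyond distance $\widetilde O(h)$. Balls of radius $h$ contain $\lesssim1$ points, so Schur's test bounds each term by $\widetilde O(\|\mu\|_*^2)$. The same applies to $\mu^h$. This proves the first claim, and hence $\|\phi\star\mu\|_{L^2}\lesssim\sigma\|\mu\|_*$.

Lemma \ref{count}(i) gives $\sum_j(1+u(x_j-z)/r)^{-2}\lesssim kr$ for $r\ge1/k$. Applying Cauchy--Schwarz to each term of the decomposition gives $\|\phi\star\mu\|_\infty\lesssim\sigma\sqrt k\|\mu\|_*$.

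Now fix a set $U$ of diameter at most $1/5$, and condition on $X\setminus U$. The values of $\phi\star\mu$ on $U+v$ involve only clusters of $X\setminus U$, and the two bounds above hold for that configuration. Given their number, the points in $U$ are independent and uniform. Apply (T3) to their evaluation functionals on the Hilbert space defined by $\|\cdot\|_*$. Finitely many sets $U$ cover the region.
\end{proof}

\subsection{One component of the fit}
Write $v=(v^1,v')$ and put
$$q(v)=|v'|^2-\tfrac{d-1}{d+1}\big(1-(v^1)^2\big).$$
Then $q(0)\ne0$, and $q=\frac2{d+1}|v'|^2$ on the unit sphere. The function $q$ is even in $v'$ and has mean zero on each horizontal slice of $B$. So $q(\cdot-z)$ is orthogonal to the affine functions on $B(z)\cap\HH$, for \emph{every} $z\in\HH$. Writing $q={\bf q}\cdot\pp$, this says that $G(z){\bf q}=\Pi^T\mathsf w(z)$ with $\mathsf w$ bounded. Define
$$\sa_i(\mu)=\sum_{j\in N_i}q(x_j-x_i)\mu_j,\qquad g_\mu=(q1_B)\star\mu .$$
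For a function $\sa$ on $X$, let
$$(\osc_R\sa)^2=\sum_\square\min_\pi\sum_{x_i\in\square}|\sa_i-\pi(x_i)|^2.$$
Here $\square$ ranges over the cells meeting $\Omega_R$, and $\pi$ over the polynomials of degree at most $d$.

\begin{Lma}\label{osc}
W.o.p., every admissible family and every $\mu$ satisfy:

{\rm(i)} $\osc_R\sa(\mu)\lesssim\|A\mu\|_{2,R+1}+\sqrt h\|\mu\|_{1,R+2}$;

{\rm(ii)} $\osc_R\sa(\mu)\lesssim\sqrt k\|\mu\|_{*,R+2}$;

{\rm(iii)} $\sum_\square\min_\pi\|g_\mu-\pi\|^2_{L^2(\square)}\lesssim\|\mu\|_*^2$.
\end{Lma}

\begin{proof}
(i) By \eqref{gram},
$$\mathsf w(x_i)\cdot A_i\mu=\sa_i(\mu)-{\bf q}^T\Delta_iG(x_i)^{-1}\sm_i+\widetilde O(\|\mu\|_1/k).$$
Compare the middle term with its value at a fixed point $x_{i'}$ of the same cell. We have
$$|\sm_i-\sm_{i'}|\lesssim h\|\mu\|_1+|\mu|\big(\Sigma(x_i,\widetilde O(h))\big)+|\mu_i|+|\mu_{i'}|.$$
Each atom lies in $\lesssim kh$ of these shells, so the right side has $\ell^2$ norm $\lesssim\sqrt{kh}\|\mu\|_1$. By \eqref{gram}, the middle term therefore has oscillation $\lesssim\sqrt h\|\mu\|_1$.

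(ii), (iii) Choose $\varphi\in C_c^\infty(B)$ with $\hat\varphi=1+O(|\xi|^{d+1})$, and put $\varphi_h=h^{-d}\varphi(\cdot/h)$. The kernel $q1_B-\varphi_h*(q1_B)$ is supported in $\Sigma(0,h)$. It satisfies the hypotheses of Lemma \ref{upper} with $\sigma=C$, which bounds its contribution in $L^2$ and on the sample. The remaining part $g^{\rm lo}$ of $g_\mu$ satisfies $h^{d+1}\|\nabla^{d+1}g^{\rm lo}\|_{L^2}\lesssim\|\mu\|_*$, by the first claim of that lemma. The Bramble--Hilbert lemma then gives $\sum_\square\min_\pi\|g^{\rm lo}-\pi\|^2_{L^\infty(\square)}\lesssim k\|\mu\|_*^2$. Finally, $\sa_i(\mu)-g_\mu(x_i)$ has $\ell^2$ norm $\lesssim\|\mu\|_2\le\sqrt k\|\mu\|_*$, because $|I|\lesssim1$.
\end{proof}

\subsection{Test functions}
Fix a large integer $L$. Let $\omega=\Delta^L\varphi$, where $\Delta$ is the Laplacian. Let $\chi\ge0$ be a nonzero smooth function on $S^{d-1}$ supported in $\{\theta^1>1/2\}$. For $1/k\le t\le h$ put $\psi=t^{1/2}\omega_t*(\chi\,d\theta)$. Then $|\psi|\le Ct^{-1/2}$, the support of $\psi$ lies in $\Sigma(0,t)\cap\{z^1>1/4\}$, and
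\begin{equation}\label{psihat}
|\hat\psi(\xi)|\le Ct^{d/2}\min\big(t|\xi|,(t|\xi|)^{-1}\big)^{d+1}.
\end{equation}
By Sobolev's inequality on balls of radius $t$, each containing $\lesssim1$ points,
\begin{equation}\label{bessel}
\|\psi\star u\|_{L^2}\le Ct^{d/2}\|u\|_{L^2},\qquad\sum_j|\psi\star u(x_j)|^2\lesssim\|u\|^2_{L^2}.
\end{equation}

\begin{Lma}\label{kernel}
We have $\psi\star g_\mu=\Gamma_0\star\mu+\Gamma_1\star\mu$, where $\Gamma_1$ satisfies the hypotheses of Lemma \ref{upper} with $\sigma=Ct^{d/2}$, and
$$|\Gamma_0(x)|\le C\sqrt t\,(1+|x|/t)^{-L},\qquad|\hat\Gamma_0(\xi/t)|\ge ct^{d+1/2}\ \text{ for $\xi$ in a fixed ball.}$$
\end{Lma}

\begin{proof}
The full kernel is $\Gamma=t^{1/2}\omega_t*W$, where
$$W(x)=\int_{\theta\cdot x/|x|\,\ge\,|x|/2}\chi(\theta)\,q(x-\theta)\,d\theta .$$
This integral over a cap is a smooth function of $(|x|,x/|x|)$ for $|x|<2$. Near $|x|=2$ it is $(2-|x|)_+^{(d-1)/2}$ times a smooth function. Let $\Gamma_0$ be $\Gamma$ times a smooth cutoff that equals $1$ on $|x|\le\frac12$ and is supported in $B$. Put $\Gamma_1=\Gamma-\Gamma_0$.

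The vanishing moments of $\omega$ give the upper bound on $\Gamma_0$, and also
$$|\Gamma_1|+t|\nabla\Gamma_1|\le Ct^{d/2}\big(1+||x|-2|/t\big)^{-1}.$$
By \eqref{psihat}, $|\hat\Gamma|^2\le Ct^d(t^{-1}+|\xi|)^{-d-1}$, and a smooth cutoff preserves this bound.

As $t\to0$, $t^{-1/2}\Gamma_0(t\,\cdot)$ converges in $L^1$ to $\omega*W_0$, where $W_0(x)=\int_{\theta\cdot x\ge0}\chi q\,d\theta$. The function $W_0$ is homogeneous of degree zero and nonconstant, and $\hat\omega\ne0$ on a punctured neighborhood of the origin. So $\omega*W_0\not\equiv0$, and its Fourier transform is bounded below on some ball.
\end{proof}

The next lemma says that a function with small support cannot correlate with many of the shells centered at sample points.

\begin{Lma}\label{maurey}
Fix $\beta>0$ and $t$ as above. W.o.p.\ the following holds. Let $\|u\|_{L^2}\le1$ and $|{\rm supp}\,u|\lesssim S/k$. Let $T\subset X$ have $s$ points, where $s\ge k^\beta\max\{S/(kt),\,S^2/k\}$. Then
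$$\sum_{j\in T}|\psi\star u(x_j)|\lesssim\sqrt s\,\big(\sqrt{kt^d}+k^{-\beta/30}\big).$$
\end{Lma}

\begin{proof}
Put $U=\psi\star u$ and $\gamma=\beta/30$. We have $\|u\|_{L^1}\lesssim\sqrt{S/k}$, so $\|u\|_{L^1}\|\psi\|_\infty\lesssim k^{-\beta/2}\sqrt s$. This settles the case $s\le k^{2\gamma}$. Otherwise put $N=\lceil sk^{-2\gamma}\rceil$ and $\lambda=k^{-\gamma}/\sqrt s$.

Let $D=\psi^2\star|u|$. For any set $T'$ of $s'$ sample points, Cauchy--Schwarz, \eqref{overlap} and Lemma \ref{count}(i) give
$$\Big(\sum_{j\in T'}D(x_j)\Big)^2\le Ct^{-2}\sum_{j,l\in T'}|\Sigma(x_j,t)\cap\Sigma(x_l,t)|\lesssim s'\big(t^{-1}+\sqrt{ks'}\big).$$
Here we summed dyadically, using $\min(s',kr^d)\le r\sqrt{ks'}$ and $\min(s',kr)\le\sqrt{rks'}$ for $r\le1$. In the same way $\int_ED\lesssim|E|^{3/4}$ for every set $E$. Put $\Theta=k^{-5\gamma}\sqrt{k/S}$. The set $\{D>\Theta\}$ then has volume $\lesssim\Theta^{-4}\le N/k$, and it contains $\lesssim t^{-1}\Theta^{-2}+k\Theta^{-4}\lesssim N$ sample points.

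Draw $z_1,\dots,z_N$ independently with density $|u|/\|u\|_{L^1}$, and put
$$V(y)=\frac{\|u\|_{L^1}}N\sum_l{\rm sign}\,u(z_l)\,\psi(z_l-y).$$
Then $\E V=U$, and the summands are $\lesssim\lambda k^{-\gamma}$. Where $D\le\Theta$, the variance is $\lesssim\lambda^2k^{-\gamma}$. By Bernstein's inequality, some realization has $|V-U|\le\lambda$ outside a set of volume $\lesssim N/k$ that contains $\lesssim N$ sample points.

Round the parameters of $V$ to multiples of $k^{-100}$. This changes $V$ negligibly and puts it in a deterministic family of size $k^{CN}$. By (T1), w.o.p.\ each member of this family and each dyadic $\Lambda$ satisfy
$$\#\{j:|V(x_j)|>\Lambda\}\le2k\,|\{|V|>\Lambda\}|+N\log^2k.$$
With \eqref{bessel} we get $\#\{j:|U(x_j)|>\Lambda\}\lesssim kt^d/\Lambda^2+N$ for $\Lambda\ge16\lambda$. So, after the $\widetilde O(N)$ largest values of $|U(x_j)|$ are removed, the $i$th largest is $\lesssim\lambda+\sqrt{kt^d/i}$. The removed values sum to $\lesssim\sqrt N$, again by \eqref{bessel}. Summing over $i\le s$ proves the lemma.
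\end{proof}

\section{Proof of the main theorem}\label{proof}

\subsection{Step 1: Vectors of small energy are spread out}

\begin{Prop}\label{spread}
For $a\in(0,\frac12)$ and $R>0$ there is $R'$ such that, with probability $1-O(k^{1-2d+C\alpha})$, every admissible family and every $\mu$ satisfy
$$\|\mu\|_{*,R}\le k^a\big(\sqrt{h/k}\,\|\mu\|_{1,R'}+k^{-1/2}\|A\mu\|_{2,R'}\big).$$
\end{Prop}

\begin{proof}
We find $a'>0$ and $R_1$, independent of $R$, for which
\begin{equation}\label{hyp}
\|\mu\|_{*,R}\le1,\qquad\sqrt{h/k}\,\|\mu\|_{1,R+1}+k^{-1/2}\|A\mu\|_{2,R}\le k^{-a}
\end{equation}
imply $\|\mu\|_{*,R-R_1}\le k^{-a'}$. The proposition follows by homogeneity, after iterating $\lceil1/a'\rceil$ times and using $\|\mu\|_*\le C\sqrt h\|\mu\|_1$. By Lemma \ref{osc}(i), the hypothesis \eqref{hyp} gives $\osc_{R-2}\sa(\mu)\lesssim k^{1/2-a}$. Below, $R$ is decreased by a constant a bounded number of times.

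Call $\mu$ \emph{$(S,a_1)$-sparse} if $\|\mu-\mu'\|_{*,R}\lesssim k^{-a_1}$, where $\mu'$ is the restriction of $\mu$ to $\widetilde O(S)$ of the $h$-clusters meeting $\Omega_R$. Keeping the $S$ clusters of largest $\ell^1$ norm leaves a remainder of norm at most $C\sqrt{h/S}\|\mu\|_1$. So $\mu$ is $(k^{1-a},a/2)$-sparse. Put $\beta=\min(a/2,\alpha/3)$.

\smallskip
\emph{Claim.} Suppose $\mu$ is $(S,a_1)$-sparse with $S\ge1$ and $a_1\le a$. Put $b=\min(a_1,\beta/30)$. Let $r\ge k^{\alpha-1}$ be a scale, and let $s$ be an integer with
\begin{equation}\label{cond}
s\ge\max\{1,\ k^{2\beta}S/(kr),\ k^\beta S^2/k\}.
\end{equation}
Then the $s$th largest of the numbers $\sqrt r|\mu'(\cC)|$, over the $r$-clusters in $\Omega_{R-5}$, is $\lesssim k^{-b/4}s^{-1/2}$.

\smallskip
\emph{(a) From the sample to the continuum.} Lemma \ref{osc}(ii) gives $\osc_{R-2}\sa(\mu')\lesssim k^{1/2-a_1}$. Round the positions and masses of $\mu'$ to multiples of $k^{-100}$, and let $g$ be the function $g_{\mu'}$ computed from the rounded measure. It belongs to a deterministic family of size $k^{\widetilde O(S)}$. It differs negligibly from $g_{\mu'}$ in $L^2$, and from $\sa_i(\mu')$ at the points $x_i\notin I\cup{\rm supp}\,\mu'$.

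Let $D$ be the dimension of the space of polynomials of degree at most $d$. For $D+1$ points in a cell, let $e$ be the $\ell^2$ distance from $g$ to these polynomials on those points. In each cell choose $D+1$ sample points at random. Within one grid, these tuples are independent and uniformly distributed. The number of them with $e>\lambda$ is $\lesssim k^{1-2a_1}/\lambda^2+S$. Apply (T1) to all $g$ in the family and all dyadic $\lambda\in[k^{-10},k^{10}]$. For fresh uniform tuples we obtain
$$\sum_\square\mathbb P(e>\lambda)\lesssim k^{1-2a_1}/\lambda^2+S.$$
Put $\lambda_0^2=k^{1-2a_1}/S$. Then $\sum_\square\E\min(e,\lambda_0)^2\lesssim k^{1-2a_1}$. Also $\sum_\square\E e^2\lesssim k$ by Lemma \ref{osc}(iii).

With probability at least $c$, the first $D$ points of a tuple are interpolation nodes with bounded Lebesgue constant. By Markov's inequality we can fix such nodes in each cell while increasing both expectations by at most a constant factor. The interpolant $\pi_\square$ satisfies $|g-\pi_\square|\le Ce$ at the last point. Hence
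$$\sum_\square\int_\square\min(|g-\pi_\square|,\lambda_0)^2\lesssim k^{-2a_1},\qquad\sum_\square\int_\square|g-\pi_\square|^2\lesssim1 .$$
Join the $\pi_\square$ by a smooth partition of unity, and split each $g-\pi_\square$ at the level $\lambda_0$. On $\Omega_{R-3}\cap\{z^1>1/8\}$ this gives $g_{\mu'}=F+u_1+u_2$, where
$$|\nabla^LF|\le C_Lk^Ch^{-L},\quad\|u_1\|_{L^2}\lesssim k^{-a_1},\quad\|u_2\|_{L^2}\lesssim1,\quad|{\rm supp}\,u_2|\lesssim S/k .$$

\emph{(b) Recovering the masses.} Take $t=rk^{-b}$, and take $L$ large in terms of $b$. Then $\psi\star F$ is negligible. Put $\Phi=\Gamma_0\star\mu'$, so that $\Phi=\psi\star(F+u_1+u_2)-\Gamma_1\star\mu'$ near $\Omega_{R-5}$. Apply \eqref{bessel} to translates of $u_1$, Lemma \ref{maurey} to translates of $u_2$, and Lemma \ref{upper} to $\Gamma_1$ on a fine grid of shifts. Since $kt^d\le k^{-2b}$, we obtain
\begin{equation}\label{Phi}
\sum_{j\in T}|\Phi(x_j+v)|\lesssim k^{-b}\sqrt{|T|}\qquad(T\subset X\cap\Omega_{R-5},\ |T|\ge s,\ |v|\le h).
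\end{equation}

Put $r'=tk^{b/(8d)}$, and let $\cC'$ be an $r'$-cluster. It has bounded size by Lemma \ref{count}. Apply (T4) along an arithmetic progression $l\xi_0/N$ inside the ball of Lemma \ref{kernel}. It gives a $\xi$ in that ball with $|\mu'(\cC')|\le C|\widehat{\mu'|_{\cC'}}(\xi/t)|$. Therefore
$$\sqrt t\,|\mu'(\cC')|\le Ct^{-d}\|\Gamma_0\star\mu'|_{\cC'}\|_{L^1}\le Ct^{-d}\int_{|v|\le r'/3}\sum_{j\in\cC'}|\Phi(x_j+v)|\,dv+k^{-10}.$$
The last step uses the decay of $\Gamma_0$ and the isolation of $\cC'$. Sum over the $\cC'$ contained in any $s$ of the $r$-clusters, and use \eqref{Phi}. The sum of $\sqrt r|\mu'(\cC)|$ over these $s$ clusters is $\lesssim k^{b/2+b/8-b}\sqrt s$. This proves the claim.

\smallskip
\emph{(c) Iteration.} If $S\le k^{1-a}$, then \eqref{cond} holds for all integers $s\ge Sk^{-\beta}$. Keep the $h$-clusters that contain one of the $Sk^{-\beta}$ largest terms at some scale $r\ge k^{\alpha-1}$. Keep also the $\widetilde O(k^{2\alpha})$ clusters that contain two points within distance $2k^{\alpha-1}$. On every other cluster, the scales $r\ge k^{\alpha-1}$ dominate $\|\cdot\|_*$. By the claim, $\mu$ is $(\max\{Sk^{-\beta},k^{3\alpha}\},b/4)$-sparse on $\Omega_{R-6}$.

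After a bounded number of steps we reach $S=k^{3\alpha}$. Then \eqref{cond} holds for all $s\ge1$ when $r\ge r_0$. Hence $\|\mu^{r_0}\|_{*,R}\lesssim k^{-a_2}$ for some $a_2\in(0,1/4)$.

\smallskip
\emph{(d) Nearly coincident points.} It remains to bound $\nu=\mu-\mu^{r_0}$. This measure is supported on $Y$ and has zero mass on each $r_0$-cluster. Also $\|\nu\|_1\lesssim k^{1/2+4\alpha}$, so $\delta\|\nu\|_1\le k^{-1/3}$. By Lemma \ref{osc}(ii), $\osc\sa(\nu)\lesssim k^{1/2-a_2}$.

At a point that is not special, $\sa_i(\nu)=O(k^{-1/3})$. By Lemmas \ref{count}(i) and \ref{twins}(iii), these points control every polynomial of degree at most $d$ on each cell. Therefore
\begin{equation}\label{anu}
\|\sa(\nu)\|_2\lesssim k^{1/2-a_2}.
\end{equation}

Let $x_i$ lie in a twin $\cK$. Since $N_i$ omits $x_i$,
$$\sa_i(\nu)=-q(0)\nu_i+\sum_{\cK'\text{ linked to }\cK}q_{\cK\cK'}\,\nu(\cK'\cap N_i)+O(k^{-1/3}),$$
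where the coefficients $q_{\cK\cK'}$ are bounded and do not depend on $i$. If $\cK$ has no link, this controls $\nu$ on $\cK$. Suppose that its only link is to a twin of size $2$. By Lemma \ref{twins}(ii), the sum then equals $\tau\sigma_i$, with $\sigma_i\in\{0,1\}$ and $\tau$ independent of $i$. Adding the equations over $\cK$ eliminates $\nu_i$ and bounds $\tau\sum\sigma_i$. So $\nu$ is again controlled on $\cK$. By Lemma \ref{twins}(i), at most one twin in each component is left, and its own equations now control it. Thus $\|\nu\|_2\lesssim k^{1/2-a_2}$. This handles the first term of $\|\nu\|_*$ and all scales $r\le k^{-1}\log^3k$.

Now let $k^{-1}\log^3k<r<r_0$. Let $\cC$ be an $r$-cluster in a twin $\cK$ with $\nu(\cC)\ne0$, and fix $x\in\cK$. Consider the centers $z=x+t\theta$, with $\theta$ in a small fixed cap about $(e_1+e_2)/\sqrt2$. A point $y\in\cK$ leaves $B(z)$ at $t=1+(y-x)\cdot\theta+O(\delta^2)$. For at least half of the directions, the exit times of $\cC$ differ by at least $cr$ from those of $\cK\setminus\cC$. For such a direction, $\nu(\cC)$ is a signed sum of at most eight values of $\nu(\cK\cap B(z))$, each taken on an interval of $t$ of length at least $cr$. One of these values has size at least $|\nu(\cC)|/8$.

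The corresponding interval lies in $\bigcup_{y\in Y\cap\cK}\Sigma(y,4r_0)$. By \eqref{overlap}, the directions for which it meets $\Sigma(y',4r_0)$ for some $y'\in Y\setminus\cK$ have measure $\lesssim k^{8\alpha}(r_0/\delta+\sqrt{r_0})=o(1)$. Hence there is $\cK'\subset\cK$ with $|\nu(\cK')|\ge|\nu(\cC)|/8$ for which the following set $E(\cK,\cK')$ has volume at least $cr$. It consists of those $z$ above that avoid these other shells and satisfy $\cK\cap B(z,1\pm k^{-2})=\cK'$.

This set lies in one of a fixed finite family of balls $U$ of radius $1/10$, and it is determined by $X\setminus U$. So w.o.p.\ every such set of volume at least $cr$ contains at least $ckr/2$ sample points. At these points,
$$|\sa_i(\nu)+q(0)\nu_i|\ge c|\nu(\cC)|-Ck^{-1/3}.$$
Different twins use different points. Summing squares and using \eqref{anu} gives $\sum_\cC r\nu(\cC)^2\lesssim k^{-2a_2}$. The scales $r\ge r_0$ contribute nothing. Hence $\|\mu\|_{*,R}\lesssim k^{-a_2}$, and we take $a'=a_2/2$.
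\end{proof}

\subsection{Step 2: The fit agrees with the data on spheres}
We fix new parameters:
$$\eta=1/\lceil k^{1/100}\rceil,\quad s=\eta k,\quad\lambda=\eta^{1/10},\quad w=\eta^{-10},\quad\varrho=w/k,\quad N=\lceil\eta^3k\rceil .$$
Put $K(z,y)=\Pi G(z)^{-1}\pp(y-z)1_{B(z)}(y)\in\R^m$. For a measure $\nu$, define its continuum fit by
$${\bf P}^\nu(z)=\frac1kG(z)^{-1}\int_{B(z)}\pp(x-z)\,d\nu(x),\qquad P^\nu_z(y)={\bf P}^\nu(z)\cdot\pp(y-z).$$
Color the points of $X$ independently and uniformly with $1/\eta$ colors. Fix one color and call its points \emph{new}. The others are \emph{old}, and have intensity $k'=(1-\eta)k$.

\smallskip
\emph{Relations among the rows.} For $\xi\in\HH$ let $U_\xi=\HH\cap(\xi+(-1,1)\times(-L_0,L_0)^{d-1})$, where $L_0$ is a large constant. Consider the $\R^m$-valued vectors indexed by the old points. Let $Q^\xi$ be the orthogonal projection onto those that are supported in $U_\xi$ and orthogonal to all old columns $(K(x_i,x_j)1_{i\ne j})_i$. Let $Q$ be the average of $Q^\xi$ over $\xi\in\Omega_{20+dL_0}$, and put $R_0=30+2dL_0$.

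Then $0\le Q\le 1$, and $Q$ annihilates the old columns. Adding an old point adds $m$ rows and one column, so it changes $Q$ by at most $C$ in trace norm.

Let $\bar Q(z)$ be the expected diagonal block of $Q$ at an old point added at $z$. By horizontal stationarity, $\bar Q(z)$ depends only on $z^1$ for $z\in\Omega_{15}$. We claim that
\begin{equation}\label{alive}
\int_{z^1>0,\ |z^1-y^1|<1}\tr\bar Q(z^1)\,dz^1\ge c\qquad(y\in\Omega_{10}).
\end{equation}
Indeed, $U_\xi$ has height at least $1$. The columns that reach it come from a box of at most twice that height and of width $2L_0+2$. Counting dimensions, with $m\ge3$ and $L_0$ large, gives $\E\tr Q^\xi\ge\frac12k'(2L_0)^{d-1}$. If $0\le\xi^1-y^1\le1/(4m)$, the rows with $|z^1-y^1|\ge1$ contribute at most half of this lower bound. Integrating over $\xi^1$ proves \eqref{alive}.

Let $\mathfrak V$ be the set of measures of total variation at most $2k$ with at most $N$ atoms in $B(o,R_0+1)$, whose coordinates and masses are multiples of $k^{-100}$. It has at most $k^{CN}$ elements. For $\nu\in\mathfrak V$ and $y\in\Omega_{12}$, define a quadratic form in $\cc=(\cc_1,\cc_2)\in\R^2$ by
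$$\cE_y(\cc)=\int\langle K(z,y),\bar Q(z)K(z,y)\rangle\,\big(\cc_1-\cc_2P^\nu_z(y)\big)^2\,|\theta\cdot e_2|\,d\theta .$$
The integral is over the $z=y+\theta\in\HH$ with $|\theta|=1$ and $|\theta\cdot e_2|>\varrho$. For each $\nu$, this form is deterministic and the same for all colors. The function ${\bf P}^\nu$ is bounded and has bounded variation, so
\begin{equation}\label{cont}
|\cE_y|\le C,\qquad\int_{\Omega_{11}}|\cE_{y+te_2}-\cE_y|\,dy\le Ct\quad(0\le t\le1).
\end{equation}

\begin{Prop}\label{spheres}
There is $\gamma>0$ such that w.o.p.\ the following holds for every admissible family. If $\|\mu\|_{1,R_0}\le k$ and $\|A\mu\|_{2,R_0}\le\sqrt k$, then some $\nu\in\mathfrak V$ satisfies
\begin{equation}\label{net}
|{\bf P}^\nu(z)-{\bf P}^\mu(z)|\le CN^{-1/2}+Ck^{-1}|\mu|(\Sigma(z,k^{-2}))\qquad(z\in\Omega_{R_0-2})
\end{equation}
and $\sum_{y\in X\cap\Omega_{10}}\min\{1,\cE_y(\mu_y,1)\}\le k^{1-\gamma}$.
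\end{Prop}

\begin{proof}
\emph{(a) The equation.} Sample $N$ atoms from $|\mu|$ on $\Omega_{R_0}$, and give them equal masses with the signs of $\mu$. By the Vapnik--Chervonenkis inequality, some realization reproduces, within $Ck/\sqrt N$, the moments of $\mu$ of order at most two on all balls and the mass of $|\mu|$ on all shells. Rounding it gives $\nu$ and \eqref{net}.

Expand $\widehat G_i^{-1}=G^{-1}-G^{-1}\Delta_iG^{-1}+\widetilde O(1/k)$. For $x_i\notin I$ this yields
\begin{equation}\label{eq}
A_i\mu=\sum_{j\ne i}K(x_i,x_j)\big(\mu_j-P^\nu_{x_i}(x_j)\big)+k\Pi{\bf P}^\nu(x_i)+\widetilde O\big(\sqrt{k/N}+k^{-1/2}|\mu_i|\big).
\end{equation}
For a point $y$, define a vector on the old rows by
$$v_y(\cc)_i=K(x_i,y)\big(\cc_1-\cc_2P^\nu_{x_i}(y)\big).$$
Since $Q$ annihilates the old columns, \eqref{eq} gives
\begin{equation}\label{eq2}
\Big|Q^{1/2}\Big(\sum_{y\text{ new}}v_y(\mu_y,1)-{\bf b}-{\bf b}'\Big)\Big|\le\eta^{-3}\sqrt s .
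\end{equation}
Here ${\bf b}$ depends only on $\nu$ and the old points, and ${\bf b}'$ is supported on $I$.

\smallskip
\emph{(b) Most new columns are detected.} Fix $\nu$. Let $0\le Q'\le Q$ with $\tr(Q-Q')\le Cs$. Call $y\in\Omega_{10}$ \emph{weak} for $Q'$ if some unit vector $\cc$ has
$$\cE_y(\cc)\ge\lambda,\qquad\langle v_y(\cc),Q'v_y(\cc)\rangle\le\eta w.$$
We show that w.o.p., for all $\nu$ and all such $Q'$, the weak points have volume at most $C\lambda$.

Divide $[0,\varrho]$ into $1/\eta$ equal intervals $J$. Define
$$Z_{y,J}(\cc)=\sum_i\langle K(x_i,y_i),Q_{ii}K(x_i,y_i)\rangle\big(\cc_1-\cc_2P^\nu_{x_i}(y_i)\big)^2 .$$
The sum is over the old $x_i$ whose unit sphere meets $y+Je_2$ at a point $y_i$ with $|(x_i-y_i)\cdot e_2|>\varrho$. Such a sphere crosses $y+[0,\varrho]e_2$ only once. Mecke's formula gives $\E Z_{y,J}=k'\int_J\cE_{y+te_2}dt$.

Each row contributes on a set of $y$ of volume at most $C|J|$. So adding an old point changes $y\mapsto Z_{y,J}$ by at most $C|J|$ in $L^1$ and $C|J|^{1/2}$ in $L^2$. By (T2), $\int{\rm Var}\,Z_{y,J}\,dy\le C\eta w$. Together with \eqref{cont}, this shows that
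\begin{equation}\label{dev}
\int_{\Omega_{11}}\sum_J\big|Z_{y,J}-k'|J|\cE_y\big|\,dy\le C\eta w
\end{equation}
holds in expectation. By (T2) again, it holds with probability $1-e^{-c\eta^2k}$, and hence w.o.p.\ for all $\nu\in\mathfrak V$. Replacing $Q$ by $Q'$ changes the left side by at most $C\varrho s=C\eta w$.

Next consider the off-diagonal blocks. Since $\sum_{i'}|Q'_{ii'}|^2\le C$, \eqref{overlap} and \eqref{UI} give
$$\int\sum_{\substack{x_i,x_{i'}\in\Sigma(y,\varrho)\\ i\ne i'}}|Q'_{ii'}|^2dy\le C\sum_i\Big(\frac{\varrho^2}{\delta_i}+\varrho^{3/2}\Big)\lesssim w^2k^{-1/2},$$
which is at most $\eta^2$. Hence, outside a set of $y$ of volume $C\eta^{1/2}$, two things hold. The integrand in \eqref{dev}, computed with $Q'$, is at most $\eta^{1/2}w$. The off-diagonal part of $Q'$ on the rows in $\Sigma(y,\varrho)$ has norm at most $\eta^{1/2}$.

Fix such a $y$. Suppose that $y+[0,\varrho]e_2$ contains three weak points $y_1,y_2,y_3$, in this order, with spacing at least $\lambda\varrho$ and $|\cE_{y_l}-\cE_y|\le\lambda/2$. Their unit vectors lie in $\R^2$, so they satisfy $\sum\sigma_l\cc^{(l)}=0$ with $\max|\sigma_l|=1$. One of $|\sigma_1|,|\sigma_3|$ is at least $1/2$, say the first. Put $v=\sum\sigma_lv_{y_l}(\cc^{(l)})$, so that $\langle v,Q'v\rangle\le9\eta w$.

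Outside $\Sigma(y,\varrho)$ the entries of $v$ are $O(\varrho)$, and their total norm is $O(1)$. Inside there are at most $Cw$ entries, all bounded. If a sphere crosses the segment once, between $y_1$ and $y_2$, its entry is
$$\pm\sigma_1K(x_i,y_i)\big(\cc^{(1)}_1-\cc^{(1)}_2P^\nu_{x_i}(y_i)\big)+O(\varrho).$$
Therefore $\langle v,Q'v\rangle\ge c\lambda^2w-C\eta^{1/2}w$, a contradiction. So the weak points of the segment with $|\cE_{y+te_2}-\cE_y|\le\lambda/2$ occupy a fraction at most $4\lambda$ of it. Fubini's theorem and \eqref{cont} give the claimed bound on the volume.

\smallskip
\emph{(c) A bound on dimension.} Add to the new points in $\Omega_{R_0}$ an independent copy of them, and call the union the \emph{candidates}. W.o.p.\ there are at most $Cs$ of them. From now on put $\cE_y=0$ for $y\notin\Omega_{10}$. For $\cc=(\cc_y)$ indexed by the candidates, put
$$\mathcal B\cc=Q^{1/2}\sum_yv_y(\cc_y),\qquad\mathcal W\cc=(\cE_y^{1/2}\cc_y)_y,$$
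where $\cE_y^{1/2}$ is the square root of the $2\times2$ matrix of $\cE_y$. Let $\iota$ be the negative index of the form
\begin{equation}\label{form}
\eta^8|\mathcal B\cc|^2+\lambda|\cc|^2-|\mathcal W\cc|^2 .
\end{equation}
We claim that w.o.p.\ $\iota\le C\lambda s$ for all $\nu$.

Condition on the old points. For a candidate $y$, let $\Pi_y'$ be the projection onto the orthogonal complement of the ranges of $Q^{1/2}v_{y'}$, $y'\ne y$. Put $Q'_y=Q^{1/2}\Pi'_yQ^{1/2}$. By (b) and Mecke's formula, the expected number of candidates $y$ that are weak for $Q'_y$ is at most $C\lambda s$. For every other candidate,
$$\cE_y(\cc_y)\le\lambda|\cc_y|^2+C\eta^9|\Pi_y\mathcal B\cc|^2,$$
where $\Pi_y$ is the projection onto the range of $\Pi'_yQ^{1/2}v_y$, which has rank at most $2$. The operator $\sum_y\Pi_y$ has trace at most $Cs$, so at most $C\eta s$ of its eigenvalues exceed $c/\eta$. Thus \eqref{form} is nonnegative when $\cc$ vanishes at the weak candidates and $\mathcal B\cc$ is orthogonal to those eigenvectors. This gives $\E\iota\le C\lambda s$.

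Adding a candidate changes $\iota$ by at most $2$. By (T2), $\iota\le C\lambda s$ with probability $1-e^{-c\lambda^2s}$. This allows a union bound over $\mathfrak V$.

\smallskip
\emph{(d) Symmetrization.} Condition also on the candidates. Put $\epsilon_y=1$ if $y$ is new and $\epsilon_y=-1$ otherwise. These are independent fair signs.

Fix $\nu$, a set $T$ of at most $\lambda^{1/8}s$ candidates, and a set $I'$ of $\widetilde O(1)$ old points. Let $\Pi''$ be the projection onto the orthogonal complement of the ranges of $Q^{1/2}v_y$, $y\in T$, and of the image under $Q^{1/2}$ of the vectors supported on $I'$. Consider the set
$$\mathcal S=\big\{\cc:\ \max_y|\cc_y|\le2\lambda^{-1/4},\ \ |\Pi''(\mathcal B\cc-Q^{1/2}{\bf b})|\le\eta^{-3}\sqrt s\big\}.$$
It does not depend on the signs.

With $\Pi''\mathcal B$ in place of $\mathcal B$, the form \eqref{form} has negative index at most $\iota'=C\lambda^{1/8}s$. By the singular value decomposition, there is a subspace $\mathcal V$ of dimension at most $\iota'$ such that
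$${\rm dist}(\mathcal W\cc,\mathcal V)^2\le\eta^8|\Pi''\mathcal B\cc|^2+\lambda|\cc|^2\quad\text{for all }\cc.$$
Apply this to differences of elements of $\mathcal S$. It shows that $\mathcal W\mathcal S$ is covered by $k^{C\iota'}$ balls of radius $C\lambda^{1/4}\sqrt s$. There are at most $k^{C\iota'}$ choices of $(\nu,T,I')$. Hoeffding's inequality at the centers of the balls, followed by Cauchy--Schwarz, gives w.o.p.
\begin{equation}\label{sym}
\sum_y\epsilon_y\min\{1,\cE_y(\cc_y)^{1/2}\}\lesssim\sqrt{s\iota'}+\lambda^{1/4}s\lesssim\lambda^{1/16}s
\end{equation}
for all these choices and all $\cc\in\mathcal S$.

Return to $\mu$. At most $\lambda^{1/4}k$ points of $\Omega_{R_0}$ have $|\mu_y|>\lambda^{-1/4}$. So, for all but a fraction $\lambda^{1/8}$ of the colors, the set $T$ of such new points has at most $\lambda^{1/8}s$ elements. For these colors, put $\cc_y=(\mu_y,1)$ at the new points outside $T$, and $\cc_y=0$ at all other candidates. By \eqref{eq2}, $\cc\in\mathcal S$ when $I'$ is the set of old points in $I$. All terms of \eqref{sym} are then nonnegative. Sum over these colors, and bound each omitted term by $1$. The total is $\lesssim\lambda^{1/16}k$.
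\end{proof}

\subsection{Step 3: Proof of Theorem \ref{local}}
Choose $\alpha$ so that the failure probability in Proposition \ref{spread} is $o(k^{1-2d+\kappa/2})$. Normalize $\|\mu\|_{1,R_*}+\sqrt k\|A\mu\|_{2,R_*}=k$, where $R_*\ge R_0$ is chosen below.

By \eqref{alive}, for each $y\in\Omega_{10}$ we have $\tr\bar Q(y+\theta)\ge c$ on a set of $\theta$ of measure at least $c$. No nontrivial combination of the components of $K(z,\cdot)$ vanishes on the unit sphere about $z$. Such a combination would be a multiple of $1-|y-z|^2$, which is not orthogonal to the constants. By compactness, this holds uniformly in $z$. So (T5) and Fubini's theorem give
\begin{equation}\label{weight}
|\{y\in\Omega_{10}:\cE_y(1,0)\le t\}|\le Ct^c\qquad(t\ge k^{-\gamma}).
\end{equation}
This set is deterministic and does not depend on $\nu$.

Call a sample point $y\in\Omega_{10}$ \emph{good} if $\cE_y(1,0)\ge k^{-\gamma/4}$ and $\cE_y(\mu_y,1)\le k^{-\gamma/2}$. Since $P^\nu$ is bounded, good points have $|\mu_y|\le C$. By Proposition \ref{spheres} and \eqref{weight}, at most $k^{1-\gamma'}$ points of $\Omega_{10}$ are not good, where $0<\gamma'<1/d$ depends only on $d$.

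Apply Proposition \ref{spread} with $a=\gamma'/8$ and $R=12$. This determines $R_*$ and gives $\|\mu\|_{*,12}\le2k^a\sqrt{kh}$. By \eqref{UI}, every set of at most $k^{1-\gamma'}$ points in $\Omega_{12}$ carries $|\mu|$-mass $o(k)$.

None of these events depends on $\vartheta$. Suppose that on them the conclusion fails for some $\vartheta$ along a sequence $k\to\infty$. By translation we may assume that $o$ is bounded. Pass to a subsequence along which $o$ converges and $\bar Q$ converges weak-$*$ to some $\bar Q_\infty$, which again satisfies \eqref{alive}. We may also assume that
$$k^{-1}\sum_{y\text{ good}}\delta_{(y,\mu_y)}\longrightarrow\varpi$$
weakly. The measure $\varpi$ has compact support, and its first marginal is Lebesgue measure on $\Omega_{10}$. Let $F(y)$ be the conditional mean of its second coordinate. Then $F$ is bounded and $\mu/k\to F\,dy$.

By \eqref{net}, $P^\nu_z$ converges, uniformly for $z\in\Omega_9$, to the least squares quadratic fit $P_z$ of $F$ on $B(z)\cap\HH$. This fit is Lipschitz in $z$. Since $A_i\mu/k=\Pi{\bf P}^\mu(x_i)+o(1)$ and $|A_i\mu|\le\sqrt k$, every $P_z$ is affine.

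The height $\theta^1$ has an integrable density under the surface measure. So $\cE_y$ converges, uniformly on $\Omega_8$, to the form $\cE^\infty_y$ built from $\bar Q_\infty$ and $P$, and this form is continuous in $y$. Hence $\cE_y^\infty(t,1)=0$ for $\varpi$-almost every $(y,t)$ with $y\in\Omega_8$. As in \eqref{weight}, $\cE_y^\infty(1,0)>0$ almost everywhere. It follows that $t=F(y)$ for $\varpi$-almost every such $(y,t)$. It also follows that
\begin{equation}\label{rigid}
F(y)=P_z(y)\quad\text{for almost all $y\in\Omega_8$, $z\in\HH$ with }|y-z|=1,\ \bar Q_\infty(z^1)\ne0 .
\end{equation}

Differentiate the normal equations $\int_{B(z)\cap\HH}(F-P_z)\,\pp(y)\,dy=0$ in $z$. For almost every $z$ and each coordinate direction $e$,
$$\int_{B(z)\cap\HH}(\partial_eP_z)(y)\,\pp(y)\,dy=\int_{\partial B(z)\cap\HH}(F-P_z)(y)\,\pp(y)\,\big(e\cdot(y-z)\big)\,dS(y).$$
By \eqref{rigid}, $\nabla_zP_z=0$ for almost every $z\in\Omega_7$ with $\bar Q_\infty(z^1)\ne0$. So, for almost every such height $\zeta$, $P_z$ is a single affine function on $\{z^1=\zeta\}\cap\Omega_7$. By \eqref{rigid}, $F$ equals that function almost everywhere on the slab $\{|y^1-\zeta|<1\}\cap\Omega_6$.

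By \eqref{alive}, these open slabs cover the connected set $\Omega_6$. Thus $F$ is an affine function $\ell$ there, and $\|\mu-\ell\|_{1,5}=o(k)$. This contradiction proves Theorem \ref{local}. \qed

\subsection{Finish the proof of Theorem \ref{main}}
\emph{Reduction to the local model.} Take a maximal $\varepsilon$-separated set of points $o\in M$. It has at most $Cn/k\le Ck^{2d-1-\kappa}$ elements. Near $o$, use as a chart the orthogonal projection onto $T_oM$, magnified by $1/\varepsilon$. On a patch of fixed radius in this chart, distances agree with the magnified ambient distances up to a factor $1+O(\varepsilon^2)$. The patch lies in a half-space and fills the corresponding part of it up to volume $O(\varepsilon)$. The density is constant on it up to a factor $1+O(\varepsilon)$.

Let $p_0=O(\varepsilon^d)$ be the probability of the patch. Let $k_o\asymp k$ be $n/(1-p_0)$ times the maximal density in the chart. Relative to a Poisson process of intensity $k_o$ on that part $\Omega$ of the half-space, the law of the sample in the patch has density at most
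$$\exp(k_o|\Omega|-np_0)\le e^{Ck\varepsilon}\le C.$$
Hence, with probability $1-Ck^{-\kappa/2}$, Theorem \ref{local} and Lemma \ref{count}(i) hold in all patches.

The second moment matrix of the magnified neighbors of $x_i$, with either centering, has tangential block at least $c$, and its other blocks are $O(\varepsilon)$. So the principal subspace is within $O(\varepsilon)$ of $T_oM$. The magnified principal coordinates therefore agree with the chart up to a rigid motion and an error $O(\varepsilon)$. Since $k\varepsilon\to0$, the actual fits form an admissible family, with $|A_if|\asymp k\varepsilon^2|{\bf Hess}_if|$. By \eqref{gram}, the orthonormalized terms are also comparable to $|A_if|^2/(k\varepsilon^2)^2$. The argument below thus covers both versions.

Before magnification, all these coordinate systems have Christoffel symbols $O(\varepsilon)$. Suppose that a function $\phi$ on a patch has $|\nabla\phi|\le g$ and $|Hess(\phi)|\le C\varepsilon g$. In each coordinate system it is then within $C\varepsilon^{3-l}g$ of an affine function in the $l$th derivative, for $l\le2$. Consequently
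\begin{equation}\label{bias}
|{\bf Hess}_i\phi|\le C\varepsilon g.
\end{equation}
This applies to $\phi\in\cN$, and to the affine functions of any nearby chart.

\smallskip
\emph{Patching.} Given $f$, let $\ell_o$ be the affine function of the chart at $o$ that minimizes $e_o=k^{-1}\|f-\ell_o\|_{1,5}$. Let $g_o$ be the size of its gradient before magnification. Put
$$E_o=\sum_{|o'-o|\le C\varepsilon}(e_{o'}+\varepsilon^3g_{o'}),\qquad H_o^2=\frac1k\sum_{|x_i-o|\le C\varepsilon}|{\bf Hess}_if|^2,$$
with $C$ large in terms of $R_*$. Write $\|e\|^2=\varepsilon^d\sum_oe_o^2$, and likewise for $E$, $g$ and $H$. Then $\|H\|^2\le C\mathscr H_n(f)$.

If $|o-o'|\le3\varepsilon$, the sample points common to the two sets $\Omega_5$ control every affine function. Chaining such pairs gives $\varepsilon^l|\nabla^l(\ell_o-\ell_{o'})|\le CE_o$ for $l\le2$ and $|o-o'|\le2R_*\varepsilon$. Apply Theorem \ref{local} to $f-\ell_o$ and use \eqref{bias}:
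$$e_o\le C\vartheta E_o+Ck\varepsilon^2(H_o+\varepsilon g_o).$$
Since $R_*$ does not depend on $\vartheta$, we may fix $\vartheta$ so small that the terms $e_{o'}$ in $E_o$ are absorbed after summation. With $\Xi=k\mathscr H_n(f)^{1/2}+k\varepsilon\|g\|$, this gives $\|E\|\le C\varepsilon^2\Xi$.

Join the $\ell_o$ by a smooth partition of unity at scale $\varepsilon$, and call the result $\tilde f$. Then
$$\|Hess(\tilde f)\|_{L^2}\le C(\varepsilon^{-2}\|E\|+\varepsilon\|g\|)\le C\Xi .$$
Let $\phi$ be the $L^2$ projection of $\tilde f$ onto $\cN$. The usual compactness argument based on Rellich's theorem gives $\|\tilde f-\phi\|_{H^2}\le C\|Hess(\tilde f)\|_{L^2}\le C\Xi$. Also
$$\|g\|\le C\|\nabla\tilde f\|_{L^2}+C\|E\|/\varepsilon\le C(\|\phi\|_{L^2}+\Xi).$$
Since $k\varepsilon\to0$, we conclude that $\Xi\le Ck\mathscr H_n(f)^{1/2}+Ck\varepsilon\|\phi\|_{L^2}$.

Near $o$, the vector $f-\ell_o$ has $\ell^2$ norm at most $ke_o$. These differences contribute at most $\sqrt k\|e\|\le C\Xi$ to $\|f-\phi\|_n$. The function $\ell_o-\phi$ is within $C\varepsilon^3(g_o+\|\phi\|_{L^2})$ of an affine function. So its supremum on the patch is at most a constant times the sum of that error and its root mean square. Therefore
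$$\|f-\phi\|_n\le C\Xi+C\varepsilon^3\|\phi\|_{L^2}.$$
The space $\cN$ is finite dimensional and each patch has $\asymp k$ points, so $\|\phi\|_{L^2}\le C\|\phi\|_n\le C(\|f\|_n+\|f-\phi\|_n)$. Absorbing the last term proves (i).

When $d=2$, we have $\max_okE_o\le k\|E\|/\varepsilon\le C\Xi$ and $H^2\subset L^\infty$. This gives the uniform bound.

By \eqref{bias}, $\mathscr H_n(\phi)\le C\varepsilon^2\|\phi\|_n^2$ on $\cN$. By (i), $\mathscr H_n(f)\ge ck^{-2}\|f\|_n^2$ for $f$ orthogonal to $\cN$. The min--max principle gives (ii). Statement (iii) follows from (i) and (ii). \qed

\begin{thebibliography}{99999999}

\bibitem[BG73]{BG73} Yu. A. Brudnyi and M. I. Ganzburg, {\it On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. {\bf 7}, pp. 345--356, 1973.

\bibitem[CW23]{CW23} C.-W. Chen and H.-T. Wu, {\it Convergence of Hessian estimator from random samples on a manifold with boundary}, arXiv:2303.12547, 2023.

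\bibitem[DG03]{DG03} D. L. Donoho and C. Grimes, {\it Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data}, Proc. Natl. Acad. Sci. {\bf 100}(10), pp. 5591--5596, 2003.

\bibitem[GZKR08]{GZKR08} Y. Goldberg, A. Zakai, D. Kushnir, and Y. Ritov, {\it Manifold learning: The price of normalization}, J. Mach. Learn. Res. {\bf 9}, pp. 1909--1939, 2008.

\bibitem[JLYH23]{JLYH23} S. W. Jiang, R. Li, Q. Yan, and J. Harlim, {\it Generalized finite difference method on unknown manifolds}, arXiv:2307.07617, 2023.

\bibitem[LC21]{LC21} L. Lin and C.-W. Chen, {\it A new locally linear embedding scheme in light of Hessian eigenmap}, arXiv:2112.09086, 2021.

\bibitem[LPRT05]{LPRT05} A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, {\it Smallest singular value of random matrices and geometry of random polytopes}, Adv. Math. {\bf 195}, pp. 491--523, 2005.

\bibitem[P81]{P81} G. Pisier, {\it Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.

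\bibitem[RV08]{RV08} M. Rudelson and R. Vershynin, {\it On sparse reconstruction from Fourier and Gaussian measurements}, Comm. Pure Appl. Math. {\bf 61}, pp. 1025--1045, 2008.

\bibitem[RV09]{RV09} M. Rudelson and R. Vershynin, {\it Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math. {\bf 62}, pp. 1707--1739, 2009.

\bibitem[TAS26]{TAS26} S. Tapiro-Moshe, Y. Aizenbud, and B. Sober, {\it Moving least squares without quasi-uniformity: A stochastic approach}, arXiv:2601.13782, 2026.

\bibitem[TJ18]{TJ18} D. Ting and M. I. Jordan, {\it On nonlinear dimensionality reduction, linear smoothing and autoencoding}, arXiv:1803.02432, 2018.

\bibitem[Tr12]{Tr12} J. A. Tropp, {\it User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. {\bf 12}, pp. 389--434, 2012.

\bibitem[Tu84]{Tu84} P. Tur\'an, {\it On a New Method of Analysis and Its Applications}, Wiley, 1984.

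\bibitem[VC71]{VC71} V. N. Vapnik and A. Ya. Chervonenkis, {\it On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. {\bf 16}, pp. 264--280, 1971.

\bibitem[W00]{W00} L. Wu, {\it A new modified logarithmic Sobolev inequality for Poisson point processes and several applications}, Probab. Theory Related Fields {\bf 118}, pp. 427--438, 2000.

\bibitem[YZ15]{YZ15} Q. Ye and W. Zhi, {\it Discrete Hessian Eigenmaps method for dimensionality reduction}, J. Comput. Appl. Math. {\bf 278}, pp. 197--212, 2015.

\end{thebibliography}
\end{document}
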